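\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\hInf}{\widehat{\mathrm{Inf}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A single-factor criterion]{A single-factor criterion for the law of large numbers for non-stationary random matrix products}
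\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n$ be a product of $n$ independent invertible $d\times d$ matrices, not necessarily identically distributed. We give a necessary and sufficient condition for the weak law of large numbers for $\log\|T_n\|$, with no assumptions of irreducibility or non-compactness. For distributions taken from a finite set of compactly supported ones, the law fails exactly when resampling one factor, at a non-random position, changes the norm exponentially with probability not tending to zero. This follows from a sharp inequality: the variance of $\log\|T_n\|$ is at most a constant times $n$ times the largest $L^2$-influence of a factor. With a modified definition of the influence, the inequality and the criterion hold for arbitrary distributions with uniformly bounded second logarithmic moments.
\end{abstract}

\maketitle

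\section{Introduction}

The theory of random matrix products rests on two results. Furstenberg and Kesten~\cite{FK} proved that the norm of a product of i.i.d.\ matrices has a non-random exponential rate of growth, and Furstenberg~\cite{Fu} found conditions under which this rate is positive. The first result needs no algebraic hypotheses. To recall it, for $A\in\GL(d,\R)$ denote
\[
\kappa(A):=1+\log\max(\|A\|,\|A^{-1}\|)\ge 1.
\]

\begin{theorem*}[Furstenberg--Kesten~\cite{FK}]
If $A_1,A_2,\dots\in\GL(d,\R)$ are i.i.d.\ and $\E\kappa(A_1)<\infty$, then $\frac1n\log\|A_n\dots A_1\|$ converges almost surely to a constant.
\end{theorem*}

For independent matrices with varying distributions, Gorodetski and Kleptsyn~\cite{GK} showed that almost surely $\log\|A_n\dots A_1\|$ differs from its expectation by~$o(n)$. They consider a compact set of distributions on $\SL(d,\R)$ with a uniform bound for some moment of $\|A\|$. They assume that no measure on the projective space, and no finite union of proper subspaces, has a deterministic image under any of these distributions. Exponential growth of non-stationary products was also established by Goldsheid~\cite{Go}. Finer limit theorems were obtained by Gorodetski, Kleptsyn and Monakov~\cite{GKM} for $\SL(2,\R)$, and by Hafouta~\cite{Ha} under an assumption of contraction on average. All these results require some non-degeneracy of the projective dynamics.

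The assumptions cannot just be dropped. In \cite[Example~A.1]{GK} two distributions on $\SL(4,\R)$ are arranged so that no non-random sequence describes the growth of the norms. The mechanism is very specific: at a prescribed moment a coin decides whether two planes are interchanged, and this one coin changes the norm of the whole product by an exponential factor.

In this paper we ask whether that is the only mechanism. One can imagine others. The growth rate could be decided by a vote of many factors, each of which is rarely pivotal, or it could diffuse under many small contributions. The Efron--Stein inequality excludes this if every factor changes the log-norm by $o(\sqrt n)$ in $L^2$, but says nothing in the range between $\sqrt n$ and~$n$. When the dimension grows with $n$, a vote can indeed decide the growth rate (Example~\ref{ex:vote}). We show that in a fixed dimension there is no other mechanism.

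\subsection{A criterion for the law of large numbers}

Let $A_j\in\GL(d,\R)$ be independent with distributions $\mu_j$, and let
\[
T_n=A_n\dots A_1,\qquad \xi_n=\log\|T_n\|,\qquad L_n=\E\xi_n .
\]
We say that the \emph{weak law holds} if $\frac1n(\xi_n-a_n)\to0$ in probability for some non-random sequence $a_n$.

Let $(A_j')$ be an independent copy of $(A_j)$. For $J\subset\{1,\dots,n\}$, let $\xi_n^J$ be the log-norm of the product in which $A_j$ is replaced by $A_j'$ for all $j\in J$. The effect of resampling one factor and the \emph{maximal influence} are
\[
\Delta_{n,j}:=\xi_n^{\{j\}}-\xi_n,\qquad \Inf_n:=\max_{j\le n}\,(\E\Delta_{n,j}^2)^{1/2}.
\]
We denote by $\Mat_d$ the space of real $d\times d$ matrices.

\begin{theorem}\label{t:main}
Let all $\mu_j$ belong to a set $\bK$ of distributions on $\GL(d,\R)$ with the following properties:
\begin{itemize}
\item \textbf{(boundedness condition)} There is $M$ such that $\kappa\le M$ on $\supp\mu$ for all $\mu\in\bK$.
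\item \textbf{(no rare directions condition)} There is $p>0$ such that for every $\mu\in\bK$ and every linear functional $\varphi$ on $\Mat_d$,
\[
\mu\Big\{A:\ |\varphi(A)|\ge p\max_{\supp\mu}|\varphi|\Big\}\ge p.
\]
\end{itemize}
Then for some $C=C(d,p)$ and all $n$,
\begin{equation}\label{e:main}
\tfrac14\,\Inf_n^2\le\Var\xi_n\le CMn\,\Inf_n .
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] the weak law holds;
\item[(ii)] $\frac1n(\xi_n-L_n)\to0$ in $L^2$;
\item[(iii)] for every $\eps>0$ one has $\max_{j\le n}\Prob(|\Delta_{n,j}|>\eps n)\to0$.
\end{enumerate}
\end{theorem}

The upper bound in~\eqref{e:main} is sharp up to a constant, for influences of any order between $1$ and $n$ (Example~\ref{ex:sharp}).

\begin{remark}\label{r:finite}
Both conditions hold for \emph{every} finite set of compactly supported distributions, in particular for the example from~\cite{GK}. Indeed, the functionals on $\spn(\supp\mu)$ with $\max_{\supp\mu}|\varphi|=1$ form a compact set. For each of them the open set $\{|\varphi|>1/2\}$ has positive measure, and on it all nearby functionals exceed $1/4$ in absolute value at the points of the support. The second condition also holds if all distributions in $\bK$ are finitely supported with weights at least~$p$.
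\end{remark}

The same method controls the deviations, and gives a sufficient condition for almost sure convergence.

\begin{theorem}[Deviations and the strong law]\label{t:dev}
Under the assumptions of Theorem~\ref{t:main}, there is $C=C(d,p)$ such that for $M\le s\le Mn$ and $t>0$,
\[
\Prob(|\xi_n-L_n|>t)\le 2\exp\Big(-\frac{t^2}{CMns}\Big)+\frac{CM^2n^2}{st}\,\max_{j\le n}\Prob(|\Delta_{n,j}|>s).
\]
If in addition $\sum_n\Inf_n/n^2<\infty$, then $\frac1n(\xi_n-L_n)\to0$ almost surely.
\end{theorem}

We do not obtain a necessary and sufficient condition for the strong law. It can fail even when all $\Delta_{n,j}$ are surely $o(n)$; see Example~\ref{ex:strong}.

\subsection{Arbitrary distributions}

If rare directions are allowed, the decisive factor can sit at an unpredictable place, and (iii) no longer implies~(i); see Example~\ref{ex:rare}. The remedy is to let the position depend on partial information. For each $j$ draw two independent \emph{candidates} $A_j^0,A_j^1$ with distribution $\mu_j$, toss a fair coin $\epsilon_j\in\{0,1\}$, and realize our matrices as $A_j=A_j^{\epsilon_j}$ and $A_j'=A_j^{1-\epsilon_j}$. Denoting by $\E_\epsilon$ the average over the coins only, put
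\[
\hInf_n:=\Big(\E\max_{j\le n}\E_\epsilon\Delta_{n,j}^2\Big)^{1/2}.
\]
Thus the position is chosen after seeing the candidates, but before seeing the coins.

\begin{theorem}\label{t:gen}
Assume only the following:
\begin{itemize}
\item \textbf{(second log-moment condition)} $\E\kappa(A_j)^2\le M^2$ for all $j$.
\end{itemize}
Then for some $C=C(d)$ and all $n$,
\[
\tfrac14\,\hInf_n^{\,2}\le\Var\xi_n\le CMn\,\hInf_n .
\]
The weak law holds if and only if $\hInf_n=o(n)$, and then $\frac1n(\xi_n-L_n)\to0$ in $L^2$.
\end{theorem}

\subsection{Two cases in which the law holds}

Condition (iii) can often be checked by looking at a few neighbouring factors. This gives laws of large numbers in which the distributions may be reducible or deterministic, and need not be related to each other.

\begin{coro}\label{c:diffuse}
Let $\bK$ be a finite set of compactly supported distributions on $\GL(d,\R)$, each of which gives measure $0$ or $1$ to every linear subspace of $\Mat_d$. Then the weak law holds for every sequence $\mu_j\in\bK$.
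\end{coro}

This covers point masses, transfer matrices of Schr\"odinger operators with bounded non-atomic potentials of any modulus of continuity, and arbitrary alternations of finitely many of these. Atoms are also allowed, as long as the random factors are not isolated and there is no finite symmetry.

\begin{coro}\label{c:runs}
Let $\bK$ be a finite set of finitely supported distributions on $\GL(d,\R)$, and let $\mu_j\in\bK$. Assume the following:
\begin{itemize}
\item \textbf{(connectedness condition)} For each $\mu\in\bK$, the group generated by the matrices $B'B^{-1}$, where $B,B'\in\supp\mu$, is Zariski connected.
\item \textbf{(runs condition)} For every $k$, all but finitely many $j$ for which $\mu_j$ is not a point mass lie in an interval of $k$ indices on which $\supp\mu_i$ is constant.
\end{itemize}
Then the weak law holds.
\end{coro}

Neither condition can be omitted (Example~\ref{ex:runs}). The first one is automatic if the supports lie in a neat group~\cite[\S17]{Bo}, such as the congruence subgroup of level~$3$ in $\SL(d,\Z)$.

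\subsection{Repairing a product}

Behind these results is a deterministic statement. However much cancellation there is in a product, it can be repaired by changing fewer than $d^2$ factors, and their positions can be guessed in advance.

Let $S_1,\dots,S_m\subset\GL(d,\R)$ be non-empty compact sets. For a \emph{word} $\omega=(B_1,\dots,B_m)\in\prod_jS_j$ put $T(\omega)=B_m\dots B_1$. For $J\subset\{1,\dots,m\}$, let $[\omega,J]$ be the set of words that agree with $\omega$ outside~$J$.

\begin{prop}[Repairing]\label{p:repair}
Let $\ell=\sum_j\max_{S_j}\kappa$. There is a probability measure $\pi$ on the subsets $J\subset\{1,\dots,m\}$ with $|J|<d^2$, depending only on the sets $S_j$, such that for every word $\omega$ and every seminorm $q$ on $\Mat_d$,
\[
\pi\Big\{J:\ \max_{\omega'\in[\omega,J]}q(T(\omega'))\ge e^{-7d^2\ell}\max_{\omega'\in\prod S_j}q(T(\omega'))\Big\}\ge c_d,
\]
where $c_d>0$ depends only on $d$.
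\end{prop}

The loss $e^{-7d^2\ell}$ does not depend on $q$. We will take $q(Z)=\|XZY\|$, where $X$ and $Y$ are much longer products than $Z$.

\begin{remark}
The closest results that we know come from complexity theory. Agrawal, Gurjar, Korwar and Saxena~\cite{AGKS} proved rank concentration for read-once products of invertible matrices: the coefficients of monomials in boundedly many variables span all the coefficients. That statement concerns exact vanishing, where the dimension of a span can jump only $d^2$ times. In Proposition~\ref{p:repair} we need to control sizes, which can grow through arbitrarily many small jumps. For products of permutations of a finite set, a bound on the total effect of the individual steps is given by the weight lemma of Braverman, Rao, Raz and Yehudayoff~\cite{BRRY}. The general problem of finding an influential variable is that of Kahn, Kalai and Linial~\cite{KKL}. For a general balanced Boolean function their bound $c\log n/n$ is optimal, whereas here a macroscopic variance forces a macroscopic influence.
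\end{remark}

\subsection{Sketch of the proof and structure of the paper}

In Section~\ref{s:blocks} we deduce Theorems~\ref{t:main}, \ref{t:dev} and~\ref{t:gen} from Proposition~\ref{p:repair}. The proposition shows that resampling a whole block of $k$ consecutive factors changes $\xi_n$ by at most a constant times $kM+\Inf_n$, rather than $k\,\Inf_n$. We then apply the Efron--Stein inequality to blocks of length about $\Inf_n/M$. Section~\ref{s:small} contains the proofs of the two corollaries.

Proposition~\ref{p:repair} is proved in Section~\ref{s:repair}. We show, by induction on the dimension of a subspace, that a few changes move the product almost as far from this subspace as any changes can. The induction step uses a moment at which the distance from the set of all partial products to the subspace jumps. Such moments depend on the word and on the subspace. The main point is that all these jumps are dominated by one fixed sequence whose sum is $O(\ell)$, so that a suitable moment can be guessed with probability bounded from below.

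The examples are collected in Appendix~\ref{a:ex}.

\section{Resampling a block}\label{s:blocks}

In this section we assume Proposition~\ref{p:repair}. We put $D=d^2$, and omit the index $n$ from $\xi_n$, $\xi_n^J$ and $\Delta_{n,j}$ when it is fixed. A \emph{block} is an interval in $\{1,\dots,n\}$.

We will use three standard facts. First, for any partition of $\{1,\dots,n\}$ into blocks $W$, the Efron--Stein inequality~\cite[Theorem~3.1]{BLM} gives
\begin{equation}\label{e:ES}
\Var\xi\le\tfrac12\sum_W\E(\xi^W-\xi)^2=\sum_W\E(\xi^W-\xi)_+^2 .
\end{equation}
Second, replacing the factors one at a time, we see that $\xi^J-\xi$ is a sum of $|J|$ terms, each distributed as one of the $\Delta_j$. This is also true conditionally on the candidates. Third, if the factors outside a block $W$ are fixed, then $\|T_n\|=q(Z)$, where $Z$ is the product over $W$ and $q(Z)=\|XZY\|$ is a norm on $\Mat_d$.

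\begin{lemma}\label{l:block1}
Under the assumptions of Theorem~\ref{t:main}, there is $C=C(d,p)$ such that for every block $W$ of length at most $k$ and every $u>0$,
\[
\E(\xi^W-\xi)_+^2\le C(k^2M^2+\Inf_n^2),\qquad
\Prob(\xi^W-\xi>CkM+Du)\le C\max_j\Prob(|\Delta_j|>u).
\]
\end{lemma}

\begin{proof}
For $J\subset W$, let $\overline\xi^{\,J}$ be the maximal log-norm that can be obtained by replacing the factors $A_j$, $j\in J$, with elements of $\supp\mu_j$. It is a function of $A=(A_1,\dots,A_n)$. We claim that
\begin{equation}\label{e:hit}
\Prob\big(\xi^J\ge\overline\xi^{\,J}-|J|\log(1/p)\ \big|\ A\big)\ge p^{|J|}.
\end{equation}
Indeed, take an optimal replacement, and unit vectors $a,b$ such that $\langle b,Ta\rangle=\|T\|$ for the resulting product $T$. The expression $\langle b,Ta\rangle$ is linear in each factor. Substitute the matrices $A_j'$, $j\in J$, for the optimal factors one after another. By the no rare directions condition, at each step its absolute value retains at least the fraction $p$ of its size, with conditional probability at least $p$. This proves~\eqref{e:hit}.

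Apply Proposition~\ref{p:repair} to the sets $\supp\mu_j$, $j\in W$, for which $\ell\le kM$. The measure $\pi$ is non-random. Choose $J$ according to $\pi$, independently of everything else, and put
\[
U:=\overline\xi^{\,W}-\xi-7DkM-D\log(1/p).
\]
The proposition and~\eqref{e:hit} give $\Prob(\xi^J-\xi\ge U\mid A)\ge c:=c_dp^D$. As $U$ is a function of $A$, we get
\[
\E U_+^2\le c^{-1}\E(\xi^J-\xi)^2\le c^{-1}D^2\,\Inf_n^2
\]
and
\[
\Prob(U>Du)\le c^{-1}\Prob(\xi^J-\xi>Du)\le c^{-1}D\max_j\Prob(|\Delta_j|>u).
\]
It remains to note that $\xi^W-\xi\le\overline\xi^{\,W}-\xi\le U+CkM$ almost surely.
\end{proof}

\begin{lemma}\label{l:block2}
Under the assumption of Theorem~\ref{t:gen}, there is $C=C(d)$ such that for every block $W$ of length at most $k$,
\[
\E(\xi^W-\xi)_+^2\le C\big(k^2M^2+\hInf_n^{\,2}\big).
\]
\end{lemma}

\begin{proof}
Fix all the candidates, and apply Proposition~\ref{p:repair} to the sets $S_j=\{A_j^0,A_j^1\}$, $j\in W$. Now $\pi$ and $\ell$ depend on the candidates, but not on the coins. For any values of the coins,
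\[
\pi\Big\{J:\ \max_{I\subset J}\xi^I\ge\xi^W-7D\ell\Big\}\ge c_d,
\]
and hence
\[
(\xi^W-\xi-7D\ell)_+^2\le c_d^{-1}\int\sum_{I\subset J}(\xi^I-\xi)^2\,d\pi(J).
\]
Averaging over the coins, we obtain
\[
\E_\epsilon(\xi^W-\xi)_+^2\le 2(7D\ell)^2+2c_d^{-1}2^DD^2\max_j\E_\epsilon\Delta_j^2 .
\]
This inequality no longer involves $\pi$. Take its expectation and use $\E\ell^2\le2k^2M^2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:gen}]
Let $\mathcal I$ denote $\Inf_n$ in the first case and $\hInf_n$ in the second one. Since $\xi^{\{j\}}$ and $\xi$ have the same law, $\E\Delta_j^2\le4\Var\xi$. In the same way, $\E_\epsilon\Delta_j^2$ is at most four times the conditional variance of $\xi$ given the candidates, and the expectation of the latter is at most $\Var\xi$. This proves the lower bounds. As $|\xi|\le K_n:=\sum_{j\le n}\kappa(A_j)$, they imply $\mathcal I\le2Mn$.

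If $\mathcal I\le M$, then~\eqref{e:ES} for blocks of length one gives $\Var\xi\le\frac12n\mathcal I^2\le\frac12Mn\mathcal I$. Otherwise take $k=\lceil\mathcal I/(2M)\rceil$, so that $k\le n$ and $kM\le2\mathcal I$. Divide $\{1,\dots,n\}$ into at most $2n/k\le4Mn/\mathcal I$ blocks of length at most $k$. By Lemma~\ref{l:block1} or~\ref{l:block2}, each of them contributes at most $5C\mathcal I^2$ to~\eqref{e:ES}. This proves the upper bounds.

Thus $\Var\xi_n=o(n^2)$ if and only if $\mathcal I=o(n)$, and in that case the weak law holds with $a_n=L_n$. Conversely, we have $\E K_n\le Mn$ and $\Var K_n\le M^2n$, so the variables $(\xi_n/n)^2$ are uniformly integrable. If the weak law holds, then $a_n/n$ is bounded, the convergence takes place in $L^2$, and $\Var\xi_n=o(n^2)$. Finally, in the setting of Theorem~\ref{t:main} we have $|\Delta_{n,j}|\le2Mn$, so (iii) is equivalent to $\Inf_n=o(n)$.
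\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dev}]
Put $\alpha=\max_j\Prob(|\Delta_j|>s)$ and $k=\lceil s/M\rceil$. Divide $\{1,\dots,n\}$ into $m\le2Mn/s$ consecutive blocks $W_i$ of length at most $k$, and let $Y_i=\xi-\xi^{W_i}$. These variables are symmetric, so Lemma~\ref{l:block1} gives $\Prob(|Y_i|>C_1s)\le C_1\alpha$ with $C_1=C_1(d,p)$.

Let $\mathcal F_i$ be generated by the factors $A_j$ from the first $i$ blocks. Then
\[
\xi-L_n=\sum_i\E(Y_i\mid\mathcal F_i)=\sum_ig_i+\sum_ir_i,\qquad g_i:=\E\big(Y_i\mathbf 1_{|Y_i|\le C_1s}\mid\mathcal F_i\big),
\]
where $r_i$ is the remaining part. Interchanging $A_j$ and $A_j'$ for $j\in W_i$ changes the sign of $Y_i$, so $\E(g_i\mid\mathcal F_{i-1})=0$. As $|g_i|\le C_1s$, Azuma's inequality~\cite{Az} gives
\[
\Prob\Big(\Big|\sum_ig_i\Big|>t/2\Big)\le2\exp\Big(-\frac{t^2}{8mC_1^2s^2}\Big).
\]
On the other hand, $\sum_i\E|r_i|\le m\cdot2Mn\cdot C_1\alpha$. Together with Markov's inequality, this proves the first statement.

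For the second one, fix $\eta>0$. For each large $i$ choose an integer $n_i$ in the interval $[(1+\eta)^i,(1+\eta)^{i+1})$ that minimizes $\Inf_n/n$ there. The sum of $1/n$ over such an interval is bounded from below, hence $\sum_i\Inf_{n_i}/n_i<\infty$. By~\eqref{e:main} and the Chebyshev inequality, the Borel--Cantelli lemma applies, and $(\xi_{n_i}-L_{n_i})/n_i\to0$ almost surely. The increments of $\xi_n$ and $L_n$ are at most $M$ in absolute value. Therefore $\limsup|\xi_n-L_n|/n\le2M((1+\eta)^2-1)$ almost surely, and we let $\eta\to0$.
\end{proof}

\section{Factors of small influence}\label{s:small}

Here we prove Corollaries~\ref{c:diffuse} and~\ref{c:runs}. By Remark~\ref{r:finite}, it is enough to check condition~(iii). For a distribution $\nu$ on $\GL(d,\R)$, denote
\[
\theta(\nu):=\sup\{\nu(E):\ E\subset\Mat_d\text{ is a linear subspace},\ \nu(E)<1\}.
\]

\begin{lemma}\label{l:tight}
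Let $\nu$ be compactly supported, with $\theta(\nu)<\eps$. There is $t=t(\nu,\eps)$ with the following property. If $j$ belongs to a block $W\subset\{1,\dots,n\}$ and the product over $W$ has distribution $\nu$, then $\Prob(|\Delta_{n,j}|>t)\le2\eps$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the compact set of linear functionals on $\spn(\supp\nu)$ such that $\max_{\supp\nu}|\varphi|=1$. There is $t$ such that $\nu\{|\varphi|<e^{-t}\}\le\eps$ for all $\varphi\in\Phi$. Otherwise, passing to a limit, we would find $\varphi\in\Phi$ with $\eps\le\nu(\ker\varphi)<1$.

For any norm $q$ there is a functional $\varphi$ such that $|\varphi|\le q$ and $\max_{\supp\nu}|\varphi|=\max_{\supp\nu}q$. Hence $\nu\{q<e^{-t}\max_{\supp\nu}q\}\le\eps$. Given the factors outside $W$, both $\xi_n$ and $\xi_n^{\{j\}}$ have the form $\log q(Z)$ with the same $q$ and with $Z$ distributed according to $\nu$. With probability at least $1-2\eps$, both lie within $t$ below $\log\max_{\supp\nu}q$.
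\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:diffuse}]
We have $\theta(\mu)=0$ for all $\mu\in\bK$. Apply Lemma~\ref{l:tight} with $W=\{j\}$ and an arbitrary $\eps$.
\end{proof}

For the second corollary we need to know that a long run avoids subspaces. As in the proof of the Subspaces Avoidance Proposition in~\cite{GK}, we use the fact that there are few heavy subspaces of the smallest dimension. Here, however, invariant subspaces are allowed. For exponential anti-concentration estimates in semisimple groups, see~\cite{BB}.

\begin{lemma}\label{l:avoid}
Let $S\subset\GL(d,\R)$ be a finite set such that $SS^{-1}$ generates a Zariski connected group, and let $p>0$. Then $\theta(\mu_k*\dots*\mu_1)\to0$ as $k\to\infty$, uniformly over distributions $\mu_i$ with support $S$ and weights at least $p$.
\end{lemma}

\begin{proof}
Let $S^k$ be the set of products of $k$ elements of $S$, and let $E_k=\spn S^k$. Since $BE_{k-1}\subset E_k$ for $B\in S$, the dimension of $E_k$ is constant from some $k_0$ on. For $k\ge k_0$, let $f_r(k)$ be the supremum of $\nu(E)$ over our convolutions $\nu$ of length $k$ and over subspaces $E\subsetneq E_k$ of dimension at most $r$. The identity
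\[
(\mu*\nu)(E)=\sum_{B\in S}\mu(\{B\})\,\nu(B^{-1}E)
\]
shows that $f_r$ is non-increasing. We have to show that it tends to zero for every~$r$.

If not, take the smallest $r$ for which its limit $\alpha$ is positive; then $r\ge1$. Two distinct proper $r$-dimensional subspaces of $E_k$ intersect in a set of measure at most $f_{r-1}(k)\to0$. So for large $k$ at most $N=\lceil4/\alpha\rceil$ of them have measure at least $\alpha/2$.

Put $s=(N+1)d^2$. For a large $k$ choose $\nu$ and $E$ with $\nu(E)\ge\alpha-1/k$; necessarily $\dim E=r$. Let $\nu'$ be the law of the product of the first $k-s$ factors. Then $\nu(E)$ is an average of the numbers $\nu'(B^{-1}E)$, $B\in S^s$, with weights at least $p^s$. Each of these numbers is at most $f_r(k-s)=\alpha+o(1)$, hence all of them are at least $\alpha/2$. Denoting
\[
\mathcal O_i:=\{B^{-1}E:\ B\in S^i\},
\]
we conclude that $|\mathcal O_s|\le N$.

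We have $\mathcal O_{i+1}=\bigcup_{B\in S}B^{-1}\mathcal O_i$, so $|\mathcal O_i|$ is non-decreasing, and it is constant on some interval $i_0\le i\le i_0+d^2\le s$. For $i_0\le i<i_0+d^2$ this means that $B^{-1}\mathcal O_i=\mathcal O_{i+1}$ for every $B\in S$. Hence the group generated by $SS^{-1}$ permutes the finite set $\mathcal O_i$, and by connectedness it fixes each of its elements. It follows that for $F\in\mathcal O_{i_0}$ the subspace $B^{-1}F$ does not depend on $B\in S^{d^2}$. In other words, $F$ is invariant under left multiplication by $\mathcal R_{d^2}$, where
\[
\mathcal R_t:=\spn\{B'B^{-1}:\ B,B'\in S^t\}.
\]
These spaces increase with $t$, and $\mathcal R_{t+1}$ is spanned by the spaces $B'\mathcal R_tB^{-1}$, $B,B'\in S$. Therefore they stabilize by $t=d^2$, and $F$ is invariant under all of them.

As $\nu(E)>0$, some $F\in\mathcal O_{i_0}$ contains an element of $S^{k-i_0}$. By the invariance, it contains all of $S^{k-i_0}$. Then $\dim E=\dim F\ge\dim E_{k-i_0}=\dim E_k$, a contradiction.
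\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:runs}]
Given $\eps$, use Lemma~\ref{l:avoid} to choose $k$ such that $\theta(\nu)<\eps$ for every convolution $\nu$ of $k$ distributions from $\bK$ with a common support. There are finitely many such $\nu$. By Lemma~\ref{l:tight} and the runs condition, there are $t$ and $j_0$ such that $\Prob(|\Delta_{n,j}|>t)\le2\eps$ whenever $j_0<j\le n-k$; note that $\Delta_{n,j}=0$ if $\mu_j$ is a point mass. For the remaining $j$ we use the bound
\begin{equation}\label{e:ends}
|\Delta_{n,j}|\le2M\min(j,\,n-j+1),
\end{equation}
which holds since multiplication by $A$ changes a log-norm by at most $\kappa(A)$. This gives~(iii).
\end{proof}

\section{Repairing a product}\label{s:repair}

This section is devoted to Proposition~\ref{p:repair}. Let $V$ be a Euclidean space of dimension~$D$.

\subsection{A common bound for the losses}

Consider a sequence of seminorms that do not increase along trajectories. Different trajectories lose their size at different moments, and the seminorms themselves may shrink by an arbitrarily large factor. Nevertheless, the first $L$ units of logarithmic loss of all trajectories can be covered by one sequence with sum $O(L)$.

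\begin{lemma}\label{l:loss}
Let $q_0,\dots,q_k$ be seminorms on $V$, let $c_1,\dots,c_k\ge1$, and let $L\ge\sum_jc_j$. Call $B\in\GL(V)$ \emph{admissible at step $j$} if $\|B^{\pm1}\|\le e^{c_j}$ and $q_j(Bx)\le q_{j-1}(x)$ for all $x$. Then there are $b_1,\dots,b_k\ge0$ with $\sum_jb_j\le C(D)L$ such that
\[
\max\big(q_{j-1}(x_{j-1}),e^{-L}\big)\le e^{b_j}\max\big(q_j(x_j),e^{-L}\big),\qquad j=1,\dots,k,
\]
for every trajectory $x_j=B_jx_{j-1}$ with admissible $B_j$ and $q_0(x_0)\le1$.
\end{lemma}

\begin{proof}
We may assume that admissible maps exist at every step. By John's ellipsoid theorem, applied to $V/\ker q_j$, there is a seminorm $\tilde q_j$ given by a non-negative quadratic form such that $q_j/\sqrt D\le\tilde q_j\le q_j$. For admissible $B$ we have $\tilde q_j(Bx)\le\sqrt D\,\tilde q_{j-1}(x)$. It suffices to prove the conclusion for the seminorms $\tilde q_j$ and then add $\log\sqrt D$ to each $b_j$.

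Choose orthonormal bases $e_i(j)$ and numbers $0=\sigma_0(j)\le\sigma_1(j)\le\dots\le\sigma_D(j)$ such that $\tilde q_j(x)^2=\sum_{i\ge1}\sigma_i(j)^2\langle x,e_i(j)\rangle^2$. For $a=0,\dots,D$ define the truncations
\[
q_{j,a}(x)^2:=\sum_{i\ge1}\min\big(\sigma_i(j),\sigma_a(j)\big)^2\langle x,e_i(j)\rangle^2 .
\]
Thus $0=q_{j,0}\le q_{j,1}\le\dots\le q_{j,D}=\tilde q_j$ and $q_{j,a}(x)\le\sigma_a(j)|x|$.

\smallskip
\emph{Step 1: one step of the dynamics.} Fix $a\ge1$ and $j$, and write
\[
\sigma=\sigma_a(j-1),\quad\sigma'=\sigma_a(j),\quad\sigma_-=\sigma_{a-1}(j-1),\quad
N=q_{j-1,a},\quad N'=q_{j,a},\quad N_-=q_{j-1,a-1}.
\]
Let $B$ be admissible at step $j$, and let $\Lambda=\sqrt De^{c_j}$. The minimax principle gives $\sigma'\le\Lambda\sigma$. So we can write $\sigma'=\rho\sigma$ with $0\le\rho\le\Lambda$, taking $\rho=1$ if $\sigma=0$. We claim that for all $x$,
\begin{equation}\label{e:two}
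N'(Bx)\le\Lambda\big(\rho N(x)+N_-(x)\big),\qquad
\rho N(x)\le3\Lambda\big(N'(Bx)+N_-(x)\big).
\end{equation}
Let $Y$ be spanned by the vectors $e_i(j-1)$ with $i<a$, and write $x=y+z$, where $y\in Y$ and $z\perp Y$. Then
\[
N(x)^2=\tilde q_{j-1}(y)^2+\sigma^2|z|^2,\qquad N_-(x)^2=\tilde q_{j-1}(y)^2+\sigma_-^2|z|^2 .
\]
We have $N'(By)\le\sqrt D\,N_-(x)$ and $N'(Bz)\le e^{c_j}\sigma'|z|\le e^{c_j}\rho N(x)$. This proves the first inequality.

For the second one, suppose that $z\ne0$. The space $Y\oplus\R z$ has dimension $a$, so it contains a unit vector $u=y_1+sz$, $y_1\in Y$, such that $Bu$ is orthogonal to all $e_i(j)$ with $i<a$. Since $|y_1|\le1$ and $|s|\le1/|z|$,
\[
e^{-c_j}\sigma'\le\sigma'|Bu|=N'(Bu)\le\sqrt D\,\sigma_-+N'(Bz)/|z| .
\]
Using $\sigma_-|z|\le N_-(x)$ and $N'(Bz)\le N'(Bx)+\sqrt D\,N_-(x)$, we get
\[
\sigma'|z|\le\Lambda\big(2N_-(x)+N'(Bx)\big).
\]
This holds for $z=0$ as well. Finally, $\rho N(x)\le\rho\,\tilde q_{j-1}(y)+\sigma'|z|\le\Lambda N_-(x)+\sigma'|z|$, and~\eqref{e:two} follows.

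\smallskip
\emph{Step 2: induction on $a$.} For a trajectory as in the statement, put
\[
z_a(j):=\log\max\big(q_{j,a}(x_j),e^{-L}\big).
\]
We will find non-negative numbers $b_j^{(a)}$, independent of the trajectory, such that
\[
z_a(j-1)-z_a(j)\le b_j^{(a)},\qquad\sum_jb_j^{(a)}\le C(D)L .
\]
For $a=0$ we take zeros, and the case $a=D$ is the lemma.

Let $a\ge1$, and abbreviate $\beta_j=b_j^{(a-1)}$. With $\rho$ from Step~1, put $t_j=\max(0,-\log\rho)\in[0,\infty]$; this number does not depend on the trajectory. As $e^{-t_j}\le\rho\le\Lambda e^{-t_j}$, inequalities~\eqref{e:two} show that the quantities
\[
\Gamma:=\max\big(z_a(j),z_{a-1}(j-1)\big),\qquad\Gamma':=\max\big(z_a(j-1)-t_j,\,z_{a-1}(j-1)\big)
\]
differ by at most $\gamma_j:=\log(6\Lambda^2)=\log(6D)+2c_j$.

Consider the gap $g(j):=z_a(j)-z_{a-1}(j)\ge0$, and note that $g(0)\le L$. We have
\[
\Gamma'=z_{a-1}(j-1)+(g(j-1)-t_j)_+=z_a(j-1)-\min(t_j,g(j-1)).
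\]
By the induction hypothesis, $z_{a-1}(j-1)\le z_{a-1}(j)+\beta_j$, and so $z_a(j)\le\Gamma\le z_a(j)+\beta_j$. Therefore
\begin{align*}
g(j)&\le(g(j-1)-t_j)_++\beta_j+\gamma_j,\\
z_a(j-1)-z_a(j)&\le\min(t_j,g(j-1))+\beta_j+\gamma_j .
\end{align*}
The first line compares $g$ with Lindley's recursion for a queue~\cite{Li}. Namely, define
\[
Q(0)=L,\qquad Q(j)=(Q(j-1)-t_j)_++\beta_j+\gamma_j .
\]
Then $g(j)\le Q(j)$ for every trajectory, and we can take
\[
b_j^{(a)}:=\min(t_j,Q(j-1))+\beta_j+\gamma_j=Q(j-1)-Q(j)+2(\beta_j+\gamma_j).
\]
The sum of these numbers is at most $L+2\sum_j(\beta_j+\gamma_j)\le C(D)L$.
\end{proof}

\subsection{Moving away from a subspace}

Now let $V=\Mat_d$ with the Hilbert--Schmidt scalar product, so that $D=d^2$. A matrix $B$ acts on $V$ by left multiplication, with operator norm $\|B\|$ and adjoint $B^{\top}$. In the setting of Proposition~\ref{p:repair}, put $c_j=\max_{S_j}\kappa$. For $0\le k\le m$, let
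\[
X_k:=S_k\cdots S_1,\qquad X_k(\omega,J):=\{B_k'\dots B_1':\ (B'_1,\dots,B'_m)\in[\omega,J]\}\subset X_k,
\]
where the empty product is $\Id$. For a compact set $X\subset V$ and a subspace $P$, denote $\delta(X,P):=\max_{x\in X}\dist(x,P)$.

\begin{lemma}\label{l:move}
For $0\le r<D$ and $0\le k\le m$, there is a probability measure $\pi_{r,k}$ on the subsets of $\{1,\dots,k\}$ with at most $r$ elements such that for every word $\omega$ and every $r$-dimensional subspace $P\subset V$,
\[
\pi_{r,k}\big\{J:\ \delta(X_k(\omega,J),P)\ge e^{-(7r+2)\ell}\,\delta(X_k,P)\big\}\ge p_r ,
\]
where $p_r>0$ depends only on $r$ and $D$.
\end{lemma}

\begin{proof}[Deduction of Proposition~\ref{p:repair} from Lemma~\ref{l:move}]
Take $\pi=\pi_{D-1,m}$. Given $q$ with $\max_{X_m}q>0$, choose a linear functional $\varphi$ such that $|\varphi|\le q$ and $\max_{X_m}|\varphi|=\max_{X_m}q$. The distance to the hyperplane $P=\ker\varphi$ is proportional to $|\varphi|$, so the lemma gives the desired bound.
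\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:move}]
If $r=0$ or $k=0$, take $J=\varnothing$: the lengths of any two elements of $X_k$ differ by a factor of at most $e^{2\ell}$, and $X_0$ is a single point. Let $r,k\ge1$, and assume that the lemma is proved for $r-1$.

\smallskip
\emph{Step 1: the measure.} Consider the seminorms $h_j(w):=\max_{x\in X_j}|\langle w,x\rangle|$. For $B\in S_j$ we have $h_{j-1}(B^\top w)\le h_j(w)$. Apply Lemma~\ref{l:loss} to the reversed sequence $h_k,\dots,h_0$ with $L=4\ell$. We obtain numbers $b_j\ge0$, depending only on the sets $S_i$ and on $k$, such that
\[
\sum_{j\le k}(b_j+c_j)\le C_0\ell,\qquad C_0=C_0(D).
\]
They have the following property. If $w_{i-1}=B_i^\top w_i$ with $B_i\in S_i$ for $1\le i\le k$, and if $h_k(w_k)\le R$, where $R>0$, then
\begin{equation}\label{e:clock}
h_j(w_j)\le e^{b_j}\max\big(h_{j-1}(w_{j-1}),\,e^{-4\ell}R\big),\qquad 1\le j\le k.
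\end{equation}
Choose $j\in\{1,\dots,k\}$ with probability proportional to $b_j+c_j$, and then choose $J'$ according to $\pi_{r-1,j-1}$. We define $\pi_{r,k}$ to be the law of $J=J'\cup\{j\}$.

\smallskip
\emph{Step 2: guessing a jump.} Fix $\omega=(B_1,\dots,B_m)$ and $P$. Put
\[
P_k=P,\qquad P_{j-1}=B_j^{-1}P_j,\qquad\delta_j=\delta(X_j,P_j),\qquad\eta=e^{-3\ell}\delta_k .
\]
We may assume that $\delta_k>0$. If $\delta_0\ge\eta$, then $\dist(B_k\dots B_1,P)\ge e^{-4\ell}\delta_k$, and every $J$ has the required property. So assume that $\delta_0<\eta$, and let $y_j=\max(\delta_j,\eta)$. Then $y_k/y_0=e^{3\ell}$. We claim that
\begin{equation}\label{e:y}
y_j\le e^{b_j+c_j}y_{j-1}.
\end{equation}
To see this, take a unit vector $w_j\perp P_j$ with $h_j(w_j)=\delta_j$, and extend it in both directions by the rule $w_{i-1}=B_i^\top w_i$. Then $w_i\perp P_i$ for all $i$. As $|w_k|\le e^\ell$ and $|w_{j-1}|\le e^{c_j}$, we have $h_k(w_k)\le e^\ell\delta_k$ and $h_{j-1}(w_{j-1})\le e^{c_j}\delta_{j-1}$. Now~\eqref{e:clock} with $R=e^\ell\delta_k$ gives~\eqref{e:y}.

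Call $j$ a \emph{jump} if $y_j\ge2e^{c_j}y_{j-1}$. In the sum $\sum_j\log(y_j/y_{j-1})=3\ell$, the indices that are not jumps contribute at most $\sum_j(c_j+\log2)\le2\ell$. By~\eqref{e:y}, the sum of $b_j+c_j$ over the jumps is at least $\ell$. Hence the index chosen in Step~1 is a jump with probability at least $1/C_0$.

\smallskip
\emph{Step 3: using a jump.} Let $j$ be a jump. Then $\delta_j\ge\eta$ and $\delta_j\ge2e^{c_j}\delta_{j-1}$. Choose $x\in X_{j-1}$, $B\in S_j$ and a unit vector $w\perp P_j$ with $|\langle w,Bx\rangle|=\delta_j$. Let $\varphi(u)=\langle w,Bu\rangle$, and let $\Pi$ be the orthogonal projection onto $P_{j-1}$. For every $u$,
\[
|\varphi(u)-\varphi(\Pi u)|\le e^{c_j}\dist(u,P_{j-1}).
\]
In particular, $|\varphi(\Pi x)|\ge\delta_j/2$. So the restriction of $\varphi$ to $P_{j-1}$ has norm $\beta\in(0,e^{c_j}]$, and the subspace $P':=P_{j-1}\cap\ker\varphi$ has dimension $r-1$. We have
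\begin{equation}\label{e:pyth}
\dist(u,P')^2=\dist(u,P_{j-1})^2+\beta^{-2}\varphi(\Pi u)^2,
\end{equation}
and thus $\beta\,\delta(X_{j-1},P')\ge\delta_j/2$.

The subspace $P'$ does not depend on $J'$. By the induction hypothesis, with $\pi_{r-1,j-1}$-probability at least $p_{r-1}$ there is $u\in X_{j-1}(\omega,J')$ such that
\[
\beta\dist(u,P')\ge\tfrac12e^{-(7r-5)\ell}\delta_j .
\]
On the other hand, by~\eqref{e:pyth},
\[
\beta\dist(u,P')\le2e^{c_j}\dist(u,P_{j-1})+|\varphi(u)|\le2e^{2c_j}\dist(B_ju,P_j)+\dist(Bu,P_j).
\]
Both $B_ju$ and $Bu$ belong to $X_j(\omega,J)$, and one of them is at distance at least $\frac16e^{-2c_j}e^{-(7r-5)\ell}\delta_j$ from $P_j$. Applying $B_k\dots B_{j+1}$ to it, and recalling that $\delta_j\ge e^{-3\ell}\delta_k$ and $6\le e^{2\ell}$, we get
\[
\delta(X_k(\omega,J),P)\ge\tfrac16e^{-2\ell}e^{-(7r-5)\ell}e^{-3\ell}\delta_k\ge e^{-(7r+2)\ell}\delta_k .
\]
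This proves the lemma with $p_r=p_{r-1}/C_0$.
\end{proof}

\appendix
\section{Examples}\label{a:ex}

We use the matrices
\[
H=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\qquad
F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
G=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
Note that $FHF=H^{-1}$. A power $H^k$ stands for $k$ deterministic factors.

\begin{example}[Sharpness]\label{ex:sharp}
Let $k\ge3$, $n=m(2k+2)+1$, and
\[
T_n=GZ_mG\dots GZ_1G,\qquad Z_i=H^kQ_iH^k,
\]
where the $Q_i$ are independent and uniform on $\{\Id,F\}$. Thus $Z_i$ equals $H^{2k}$ or $F$. Let $U$ be the matrix with all entries $1$. Entrywise, $U\le G\le2U$, and $UZU=s(Z)U$, where $s(Z)$ is the sum of the entries of $Z$. The norm is monotone on non-negative matrices. Hence changing $Q_i$ from $F$ to $\Id$ increases $\xi_n$ by an amount between $(k-2)\log4$ and $(k+1)\log4$, whatever the other factors are. So $\Inf_n$ is of order $k$. Bessel's inequality for the $m$ coins gives $\Var\xi_n\ge m(k-2)^2\log^22$, which is of order $n\,\Inf_n$.
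\end{example}

\begin{example}[The strong law]\label{ex:strong}
Continue the previous product indefinitely, in stages. Stage $i\ge2$ consists of $m_i=\lfloor\log_2i\rfloor$ pieces with $k=k_i=\lfloor2^i/m_i\rfloor$, and ends at a time of order $2^i$. By the previous example, and by~\eqref{e:ends} for the last piece, $\max_j|\Delta_{n,j}|=o(n)$ surely. The increment of $\xi_n$ over stage $i$ is $(\chi_i\log4+o(1))2^i$, where $\chi_i$ is the proportion of pieces of this stage with $Q=\Id$. For any non-random numbers $x_i$, the events $|\chi_i-x_i|\ge1/2$ are independent and have probability at least $2^{-m_i}\ge1/i$. So they occur infinitely often. Thus the weak law holds, but no non-random sequence $a_n$ satisfies $\xi_n-a_n=o(n)$ almost surely.
\end{example}

\begin{example}[Rare directions]\label{ex:rare}
Let $A_j=F$ with probability $1/j$, and $A_j=H$ otherwise. Condition (iii) holds, by~\eqref{e:ends} and since $\Prob(\Delta_{n,j}\ne0)\le2/j$. With probability bounded from below, no factor with index in $(n/10,n]$ equals $F$, and then $\xi_n\ge0.8\,n\log2-O(1)$. With probability bounded from below, exactly one of them does, and its index lies in $[n/2,3n/5]$; then $\xi_n\le0.2\,n\log2+O(1)$. So the weak law fails.
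\end{example}

\begin{example}[Runs and connectedness]\label{ex:runs}
Let $n_{i+1}/n_i\to\infty$, and build the product in stages of length of order $n_i$. The earlier stages change the log-norm at the end of stage $i$ only by $o(n_i)$. First take the stages $H^{-n_i}QH^{n_i}$, with $Q$ uniform on $\left\{\Id,\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)\right\}$. Then take the stages $H^{n_i}Q_{n_i}\dots Q_1H^{n_i}$, with the $Q_j$ uniform on $\{\Id,F\}$. In both cases the norm of a stage is $1$ or at least $4^{n_i}$, each with probability $1/2$, so the weak law fails. The first sequence satisfies the connectedness condition, and the second one satisfies the runs condition.
\end{example}

\begin{example}[Growing dimension]\label{ex:vote}
Let $m$ be odd, $n=3m$, $d=2m+1$, and let $\Sigma$ be the cyclic shift of the basis $e_0,\dots,e_{2m}$. Let $H_1$ double $e_0$, let $H_2$ double $e_1,\dots,e_m$, and let both fix the other basis vectors. For independent fair signs $\zeta_j$, put
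\[
T_n=H_2^m\,\Sigma^{\zeta_m}\dots\Sigma^{\zeta_1}H_1^m .
\]
Then $\|T_n\|=4^m$ if $\sum_j\zeta_j>0$, and $\|T_n\|=2^m$ otherwise. Hence $\Var\xi_n$ is of order $n^2$, while $\Inf_n=O(n^{3/4})$. Here $M=1+\log2$ and $p=1/2$, so the constant in~\eqref{e:main} must depend on the dimension.
\end{example}

\end{document}
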